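# The Relaxed Gradient-Projection Algorithm with Prescribed Steps Attains the Silver Exponent Exactly When the Relaxation May Reach $2-\sqrt2$

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the iteration $x_{n+1}=(1-\beta_n)x_n+\beta_nP_C(x_n-\lambda_n\nabla f(x_n))$ for convex $f$ with Lipschitz gradient. The relaxations $\beta_n\in[a,b]\subset(0,1)$ and the steps $\lambda_n>0$ are prescribed in advance and may depend on the number of iterations. We prove that the best dimension-free worst-case objective error of the last iterate is $n^{-\log_2(1+\sqrt2)+o(1)}$ if and only if $b\ge 2-\sqrt2$. For smaller $b$, long steps still give an exponent larger than $1$, but the best exponent tends to $1$ as $b\to0$. Adding an anchor gives a strongly convergent method whose best iterate satisfies our upper bounds.**

***Index Terms*— Constrained convex minimization, Gradient-projection algorithm, Lower bounds, Relaxation, Silver step sizes.**

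## I. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The function $f:H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. We assume that the problem

$$\text{minimize }\{f(x):x\in C\}\tag{1}$$

has a nonempty solution set $S$, and we write $f_*$ for its value.

Building on Xu [14], Enyi and Soh [5] considered the scheme

$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C(x_n-\lambda_n\nabla f(x_n))+\alpha_n(u-x_n),\tag{2}$$

where $x_0,u\in C$ and $\alpha_n\in[0,1]$. Their main theorem asserts that $x_n\to P_Su$ strongly under the conditions

- (C1) $\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$;
- (C4) $\beta_n\in[a,b]\subset(0,1)$.

Condition (C4) forbids a full projected step. We ask what it costs once (C3) is dropped and long steps are allowed. We first set the anchor aside and study

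$$x_{j+1}=(1-\beta_j)x_j+\beta_jP_C(x_j-\lambda_j\nabla f(x_j)).\tag{3}$$

*Definition 1.1* For a schedule $(\lambda_j,\beta_j)_{0\le j<n}$, let

$$\mathcal E=\sup\frac{f(x_n)-f_*}{L\operatorname{dist}(x_0,S)^2+f(x_0)-f_*},$$

where the supremum is over all $H,C,f$ as above and all $x_0\in C\setminus S$. Let $E_n(a,b)$ be the infimum of $\mathcal E$ over schedules with $\lambda_j>0$ and $\beta_j\in[a,b]$.

By scaling, $E_n(a,b)$ does not depend on $L$. The term $f(x_0)-f_*$ is needed, because for $f(x)=cx$ on $[0,\infty)$ we have $f(x_n)\ge(1-b)^nf(x_0)$, however large $c$ is. Put

$$\rho=1+\sqrt2,\qquad p_*=\log_2\rho\approx1.2716,\qquad\beta_*=2-\sqrt2\approx0.5858.$$

For $C=H$, scheme (3) is gradient descent with steps $\beta_j\lambda_j$. Altschuler and Parrilo [1] obtained the rate $n^{-p_*}$ for it with their silver schedule. After lower bounds of Ma and Chen [9] and Ye and Liu [15], Jeong and Hong [7] proved that this rate is optimal.

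For general $C$ and $\beta_j\equiv1$, Bok and Altschuler [3] proved the same upper bound. Wang, Ma, Yang and Zhou [12] obtained it for the proximal point algorithm by over-relaxation. Thus neither (C4) alone nor a constraint alone changes the optimal exponent. We know of no earlier acceleration result or lower bound that addresses their combination.

We show that the combination has a sharp threshold: the exponent $p_*$ is attainable if and only if $b\ge\beta_*$. Below the threshold, a long step can hit the boundary of $C$ while the relaxed iterate covers only a fraction of the way to it. The resulting losses can be made to accumulate, even when $C$ is a nonnegative orthant.

Our upper bound uses the recursive gluing of [1], in a form close to the concatenation rules of [6, 16]. It also uses a relaxed version of the double sufficient decrease inequality of Teboulle and Vaisbourd [11].

Our lower bound follows [9, 15] in forming a product over selected long steps. The shifted disc in Lemma 2.5, and the chaining of such planar functions, are due to Ye and Liu [15]. We claim no novelty for the part of the counting argument that only recovers $p_*$. The new ingredients are the gluing inequality under (C4), the constrained instances, and the proof that these instances lower the exponent.

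## II. PRELIMINARIES

*Lemma 2.1 (see [2, 10]) Let $L=1$. Then*

$$\tfrac12\|\nabla f(x)-\nabla f(z)\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\tfrac12\|x-z\|^2.$$

*For $0<\lambda\le1$, the map $P_C(I-\lambda\nabla f)$ is nonexpansive, fixes each point of $S$, and does not increase $f$ on $C$. If $Z$ is compact and convex with $0\in Z$, then*

$$\varphi_Z(r)=\max_{g\in Z}\{\langle g,r\rangle-\tfrac12\|g\|^2\}$$

*is convex and nonnegative, and $\nabla\varphi_Z=P_Z$.*

*Lemma 2.2 (Xu [13]) Suppose that $0\le s_{k+1}\le(1-t_k)s_k+t_k\sigma_k+\gamma_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$, $\limsup\sigma_k\le0$, $\gamma_k\ge0$ and $\sum\gamma_k<\infty$. Then $s_k\to0$.*

*Lemma 2.3 (Jeong and Hong [7, Theorem 1.1]) There is an absolute constant $c>0$ such that, for any $n$ prescribed steps of unconstrained gradient descent, the supremum of $(f(x_n)-f_*)/(L\|x_0-x_*\|^2)$ is at least $cn^{-p_*}$. The supremum is over all finite dimensions, functions $f$ as above, minimizers $x_*$ and points $x_0\ne x_*$.*

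For $C=H$ we have $f(x_0)-f_*\le\frac L2\|x_0-x_*\|^2$. Hence $E_n(a,b)\ge\frac23cn^{-p_*}$ for all $a,b$.

We use the following notation. For $x\in C$ and $\lambda>0$, put

$$y=P_C(x-\lambda\nabla f(x)),\quad G=\frac{x-y}{\lambda},\quad\varepsilon=\langle\nabla f(x)-G,x-y\rangle,\quad\phi=f(x)-\varepsilon.$$

A step of (3) is $x^+=x-hG$, and we call $h=\beta\lambda$ its *length*. For $z\in C$ the projection inequality reads $\langle\nabla f(x)-G,z-y\rangle\ge0$. Therefore $\varepsilon\ge0$ and

$$f(x)-f(z)\le\langle\nabla f(x),x-z\rangle\le\langle G,x-z\rangle+\varepsilon,\tag{4}$$

$$2h(\phi-f(z))-h^2\|G\|^2\le\|x-z\|^2-\|x^+-z\|^2.\tag{5}$$

If $L=1$, Lemma 2.1 also gives

$$f(x^+)\le f(x)-\beta\varepsilon-h\|G\|^2+\tfrac12h^2\|G\|^2.\tag{6}$$

On a nonnegative orthant the step is $x^+=x-\min\{h\nabla f(x),\beta x\}$, coordinate by coordinate.

*Lemma 2.4 Let $L=1$ and $0<\lambda\le\beta<1$. Let $y^+,G^+,\varepsilon^+,\phi^+$ be the quantities at $x^+$ for the same $\lambda$. Then $\|G^+\|\le\|G\|$ and*

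$$\phi-\phi^+\ge\tfrac h2(\|G\|^2+\|G^+\|^2),\qquad\varepsilon^+\le(1-\beta)\varepsilon+2(\|G\|^2-\|G^+\|^2).$$

*Proof.* Put $v=\nabla f(x)-\nabla f(x^+)$, $q=G-G^+$ and $N=\langle\nabla f(x^+)-G^+,y-y^+\rangle\ge0$. Since $y-y^+=hG-\lambda q$, the projection inequality at $y$ gives

$$h\langle q-v,G\rangle\ge N+\lambda\langle q-v,q\rangle.\tag{7}$$

Since $x^+-y=(\lambda-h)G$,

$$\varepsilon^+=(1-\beta)\varepsilon+(\lambda-h)\langle q-v,G\rangle+N.\tag{8}$$

By Lemma 2.1,

$$f(x)-f(x^+)\ge h\langle\nabla f(x^+),G\rangle+\tfrac12\|v\|^2=\beta\varepsilon+h\langle G^+,G\rangle+h\langle q-v,G\rangle+\tfrac12\|v\|^2.$$

Combining this with (7), (8) and $h\le\lambda/\beta\le1$, we get

$$\phi-\phi^+\ge h\langle G^+,G\rangle+\tfrac\lambda\beta\left(\langle q-v,q\rangle+\tfrac12\|v\|^2\right)\ge h\langle G^+,G\rangle+\tfrac h2\|q\|^2.$$

This is the first displayed claim.

Lemma 2.1 also gives $h\langle v,G\rangle\ge\|v\|^2$. So (7) implies $h\langle q,G\rangle\ge N+\frac34h\|q\|^2$. Consequently

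$$\|G\|^2-\|G^+\|^2=2\langle q,G\rangle-\|q\|^2\ge\tfrac23\langle q,G\rangle\ge0,$$

and (8) gives $\varepsilon^+\le(1-\beta)\varepsilon+\lambda\langle q,G\rangle$. The remaining claims follow. ∎

The next lemma turns a gradient toward a new coordinate with little loss of size.

*Lemma 2.5 Let $0<\zeta\le1/4$ and $K_0=\zeta^{-2}e^{1/\zeta^2}$. Consider $m\ge0$ steps with lengths $h_j$ and relaxations $\beta_j\in[a,b]$. Let $X_0>0$ satisfy*

$$\xi:=X_0-\sum_j\min\{h_j,bX_0\}\ge4K_0/a.$$

*Then there is a convex $\Phi\ge0$ on $\mathbb R^2$, with $1$-Lipschitz gradient, such that:*

*(a) $\Phi(X,Y)=0$ if $X\le\xi/2$ and $Y\ge0$;*

*(b) $\partial_Y\Phi\le0$, with equality if $Y\ge K_0$;*

*(c) $\nabla\Phi(X,0)=(1,0)$ if $X\ge X_0+K_0$;*

*(d) the run of (3) on $\mathbb R^2_+$ from $(X_0,0)$ satisfies $\xi\le X_j\le X_0$ and $Y_j\le K_0$, and $\partial_Y\Phi(X_m,Y_m)=-(1-\zeta)$.*

*Proof.* Let

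$$Z=\{g\in\mathbb R^2:0\le g_2\le g_1/\zeta,\ g_1^2+(g_2+\zeta)^2\le1+\zeta^2\}.$$

Put $v(s)=(1,0)$ for $s\le\zeta$, and

$$v(s)=\sqrt{\frac{1+\zeta^2}{1+s^2}}\,(1,s)-(0,\zeta)\qquad(\zeta\le s\le1/\zeta).$$

If $r=(t,st-\zeta)$ with $t\ge1$ and $s\le1/\zeta$, then $P_Zr=v(s)$. For $s\ge\zeta$ this holds because $v(s)$ is the projection onto the disc and lies in $Z$. For $s\le\zeta$ it holds because $r-(1,0)$ is a nonnegative combination of the outer normals $(1,\zeta)$ and $(0,-1)$. We call $s$ the slope of $r$.

Define $\bar X_0=X_0$, $\bar h_j=\min\{h_j,\beta_j\bar X_j\}$ and $\bar X_{j+1}=\bar X_j-\bar h_j$. Then $\bar X_j\ge\xi$. We construct points backward from $r_m=(1,1/\zeta-\zeta)$, for which $P_Zr_m=(\zeta,1-\zeta)$. Given $r_{j+1}=(t,st-\zeta)$, set

$$s'=s-\zeta\bar h_j/t,\qquad r_j=r_{j+1}+\bar h_jv(s').$$

If $s'>\zeta$, then $r_j$ has slope $s'$, and we call $j$ a turning step. Otherwise $r_j$ has slope at most $\zeta$, and no earlier step is turning. In both cases $r_{j+1}=r_j-\bar h_jP_Zr_j$.

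A backward turning step increases $\log t$ by at most $\bar h_j/t$, so it does not increase $s+\zeta\log t$. Thus $t\le e^{1/\zeta^2}$ at both ends of every turning step. It follows that turning steps have $\bar h_j\le K_0$, and that every $r_j$ has second coordinate in $(0,\zeta K_0]$.

Set $\Phi(X,Y)=\varphi_Z(r_0+(X-X_0,-Y))$, and define $(X_j,Y_j)$ by $r_j=r_0+(X_j-X_0,-Y_j)$. Then $\bar X_j\le X_j\le X_0$, and $X_j=\bar X_j$ until the turning steps begin. At a turning step, $\bar h_j\le K_0<\beta_j\bar X_j$, so $\bar h_j=h_j$ and the projection is inactive. Hence these points are the iterates of (3), which proves (d).

In (a), the argument $r$ of $\varphi_Z$ has first coordinate at most $1-\xi/2\le-K_0$ and second coordinate at most $\zeta K_0$. So $\langle g,r\rangle\le0$ on $Z$. Part (b) holds because $g_2\ge0$ and $(g_1,0)\in Z$ for every $g\in Z$. In (c), the argument has slope at most $\zeta$. ∎

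Finally, put $\nu_*=1/p_*$ and $c_0=(2-\sqrt2)\nu_*$. For $x,y>0$ define

$$\psi_\nu(x)=x^\nu-c_0\log x,\qquad\Lambda_\nu(x,y)=\psi_\nu(x)+\psi_\nu(y)-\psi_\nu(x+y+1).$$

For $\nu_*\le\nu<1$, minimization in $x$ shows that $\psi_\nu\ge c_0$.

*Lemma 2.6 Let $U$ be a neighborhood of $(\rho,\rho)$. There is $\kappa>0$ with the following property. For every $\chi>0$, some $\nu\in(\nu_*,1)$ satisfies $\Lambda_\nu\ge-c_0\chi$ everywhere and $\Lambda_\nu\ge\kappa$ outside $U$.*

*Proof.* For $x\le y$ and $\nu\in[\nu_*,0.9]$,

$$\Lambda_\nu(x,y)\ge\psi_\nu(x)-\min\{x^\nu+1,\ \nu(x+1)y^{\nu-1}\}.$$

The right side tends uniformly to $\infty$ as $x\to0$ or $x\to\infty$. For $x$ in a compact interval and $y$ large, it is at least $c_0/2$. So $\Lambda_\nu\ge c_0/2$ outside a compact subset of $(0,\infty)^2$ that does not depend on $\nu$.

Write $\psi=\psi_{\nu_*}$. Its derivative first increases strictly and then decreases strictly. At a critical point of $\Lambda_{\nu_*}$ we have $\psi'(x)=\psi'(y)=\psi'(x+y+1)$. Thus $x=y$ lies on the increasing branch and $2x+1$ on the decreasing branch. On that range $\psi'(x)-\psi'(2x+1)$ is strictly increasing, so there is at most one critical point.

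From $\rho^{\nu_*}=2$ and $2\rho+1=\rho^2$ we get $\psi'(\rho)=\psi'(\rho^2)=\sqrt2\,\nu_*/\rho$ and $\Lambda_{\nu_*}(\rho,\rho)=0$. Hence $\Lambda_{\nu_*}>0$ at every other point. Uniform continuity on the compact set completes the proof. ∎

## III. MAIN RESULTS

*Theorem 3.1 Let $0<a\le b<1$. The following hold for $n\ge2$, with constants $c,c'>0$ independent of $n$.*

*(i) There is $p(b)>1$, equal to $p_*$ if $b\ge\beta_*$, such that*
$$E_n(a,b)\le c'n^{-p(b)}(\log n)^{p(b)-1}.$$
*This bound is achieved with $\beta_j\equiv b$.*

*(ii) If $b<\beta_*$, there is $q(b)<p_*$ such that $E_n(a,b)\ge cn^{-q(b)}$.*

*(iii) If $0<\mu<1$ and $6b^\mu\log(e/b)\le\mu$, then $E_n(a,b)\ge cn^{-1/(1-\mu)}$.*

*In particular, $E_n(a,b)=n^{-p_*+o(1)}$ if and only if $b\ge2-\sqrt2$.*

For each $\mu$, the condition in (iii) holds for all small $b$. So the best exponent tends to $1$ as $b\to0$. The proof of the theorem uses two propositions.

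### The schedule

Take $L=1$ and $\beta_j\equiv\beta\in(0,1)$. Fix positive $\theta_0,\theta_1,\theta_2$ with sum $1$ such that

$$\theta_0\le\theta_1\theta_2,\qquad\theta_2^2+\theta_0\le\beta(\theta_2+\theta_0).\tag{9}$$

Define $p>1$ by $\theta_1^{1/p}+\theta_2^{1/p}=1$. Let $T\ge2/\beta$ be so large that $m_0=(4/\beta)\log T$ lies in $[32,T]$.

The *block of mass* $m\ge m_0$ is defined recursively.

- If $m<m_0/\theta_0$, it is a *leaf*. It consists of $2l$ *short* steps of length $m/(2l)$, where $l=\lceil m/\beta^2\rceil$.
- Otherwise it consists of the block of mass $\theta_1m$, one *long* step of length $\theta_0m$, and the block of mass $\theta_2m$.

Short steps have $\lambda\le\beta$, and long steps have length at least $32$. The block of mass $T$ has at most $(T/m_0)^{1/p}$ leaves. Its number of steps is therefore

$$N=O\big(T^{1/p}(\log T)^{1-1/p}\big).\tag{10}$$

*Proposition 3.2 Run the block of mass $T$ from $x_0\in C$. Let $z\in S$ and $\Delta=\|x_0-z\|^2+f(x_0)-f_*$. Then*

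$$f(x_N)-f_*\le\frac\Delta T,\qquad\|x_j-z\|^2\le\|x_0-z\|^2+\frac{2\Delta}{\beta T}\quad(0\le j\le N).$$

*Proof.* Let $\Pi$ be a block of mass $m$ in the recursion, running from $x_{\rm in}$ to $x_{\rm out}$. Put

$$\Sigma(\Pi)=\sum_{j\in\Pi}\left[2h_j(\phi_j-f(x_{\rm out}))-h_j^2\|G_j\|^2\right],\qquad\mathcal R(\Pi)=T^{-4}\sum_{j\in\Pi\text{ short}}\varepsilon_j.$$

Let $\Gamma(\Pi)=\|G\|^2+\varepsilon/16$, evaluated at $x_{\rm out}$ with the $\lambda$ of the last step of $\Pi$. Summing (5) gives, for $x\in C$,

$$\Sigma(\Pi)+2m(f(x_{\rm out})-f(x))\le\|x_{\rm in}-x\|^2-\|x_{\rm out}-x\|^2.\tag{11}$$

We prove by induction that

$$\Sigma(\Pi)\ge m^2\big(\Gamma(\Pi)-\mathcal R(\Pi)\big).\tag{12}$$

*Case 1: $\Pi$ is a leaf.* Number its points $0,\dots,2l$. Summation by parts and Lemma 2.4 give

$$\begin{aligned}\Sigma(\Pi)+2m\varepsilon_{2l}&\ge h^2\sum_{j<2l}\left[j\|G_j\|^2+(j+1)\|G_{j+1}\|^2\right]\\&\ge m^2\|G_{2l}\|^2+\tfrac{m^2}4(\|G_l\|^2-\|G_{2l}\|^2)\\&\ge m^2\|G_{2l}\|^2+\tfrac{m^2}8\left(\varepsilon_{2l}-(1-\beta)^l\varepsilon_l\right).\end{aligned}$$

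Since $m\ge32$ and $(1-\beta)^l\le T^{-4}$, (12) follows.

*Case 2: $\Pi$ consists of $\Pi_1$, a step of length $\eta$, and $\Pi_2$.* Let $m_1,m_2$ be the two masses, and put

$$r=\frac m{m_2},\quad w=m_2+\eta,\quad k=\frac{m_1^2-r^2\eta^2}{w^2},\quad\mu_2=\frac{m_1+r^2\eta}w,\quad\mu_1=\mu_2+k.$$

Direct calculation gives

$$\mu_1+\mu_2=r^2-1,\qquad\mu_1m_2-\mu_2\eta-m_1-\eta=kw.$$

The two conditions in (9) say exactly that $k\ge0$ and $1+\mu_2\le\beta r^2$.

Let $x$ be the end point of $\Pi_1$, and let $G,\varepsilon$ be the quantities in $\Gamma_1:=\Gamma(\Pi_1)$. Let $y',G',\varepsilon'$ belong to the long step from $x$. Put $d=\eta G'$, $v=x-x_{\rm out}$ and $\delta=f(x)-f(x_{\rm out})$.

The second inequality in (4), tested at $y'$, gives $\varepsilon'\le(\eta/\beta)\langle G-G',G'\rangle+\varepsilon$. Hence

$$\|d\|^2+2\beta\eta\varepsilon'\le\eta^2\|G\|^2+2\eta\varepsilon\le\eta^2\Gamma_1.$$

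As $\varepsilon'\ge0$, it follows that

$$r^2\|d\|^2+2(1+\mu_2)\eta\varepsilon'\le r^2\eta^2\Gamma_1.\tag{13}$$

Testing (11) for $\Pi_2$ at $x$ and at $x_{\rm out}$ yields

$$\Sigma(\Pi_2)\le\|d\|^2-\|v\|^2+2m_2\delta,\qquad\Sigma(\Pi_2)\le\|v-d\|^2.\tag{14}$$

By definition,

$$\Sigma(\Pi)=\Sigma(\Pi_1)+\Sigma(\Pi_2)+2(m_1+\eta)\delta-\|d\|^2-2\eta\varepsilon'.$$

By (4), $\langle d,v\rangle\ge\eta(\delta-\varepsilon')$ and $\delta\le\langle G,v\rangle+\varepsilon$. Weight the inequalities (14) by $\mu_1$ and $\mu_2$. Using these two bounds and (13), we obtain

$$\begin{aligned}\Sigma(\Pi)-\Sigma(\Pi_1)-r^2\Sigma(\Pi_2)&\ge k(\|v\|^2-2w\delta)-r^2\|d\|^2-2(1+\mu_2)\eta\varepsilon'\\&\ge-k(w^2\|G\|^2+2w\varepsilon)-r^2\eta^2\Gamma_1\\&\ge-m_1^2\Gamma_1.\end{aligned}$$

The induction hypothesis for $\Pi_1$ and $\Pi_2$ now gives (12).

It remains to bound $\mathcal R$. In Case 2, (13), (12) and (11) imply

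$$\|d\|^2+2\eta\varepsilon'\le m_1^2\Gamma_1\le\|x_{\rm in}-z\|^2-\|x-z\|^2+T^2\mathcal R(\Pi_1).$$

Together with (5), this bounds both $\|d\|^2$ and $\|x-d-z\|^2$ by $\|x_{\rm in}-z\|^2+T^2\mathcal R(\Pi_1)$. Short steps do not increase the distance to $z$.

Write $\mathcal R$ for the remainder of the whole block. By induction on the recursion, every $\|x_j-z\|^2$, and $\|d\|^2$ for every long step, is at most $\|x_0-z\|^2+T^2\mathcal R$. There are at most $T$ long steps, so summing (6) gives

$$\beta T^4\mathcal R\le T\Delta+\tfrac12T^3\mathcal R.$$

Thus $T^2\mathcal R\le2\Delta/(\beta T)\le\Delta$, which proves the distance bound. Finally, (11) and (12) give $2T(f(x_N)-f_*)\le\|x_0-z\|^2+T^2\mathcal R\le2\Delta$. ∎

### The hard instances

We now take $L=4$. If $b<\beta_*$, put, for $\beta\in[0,b]$,

$$\delta=\frac1{\beta_*}=\frac\rho{\sqrt2},\qquad w=\sqrt{\rho\delta-(1-\beta)\delta^2},\qquad z=((1-\beta)\delta,w).$$

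Then $1<w\le\|z\|\le\sqrt{\rho\delta}$. The identities $\rho^3-3\rho=\rho^2+1=2\rho^2\beta_*$ give

$$\rho^2\|z\|^2-(\delta+\rho)^2-w^2=\rho^2(1-\beta/\beta_*)^2>0.$$

By compactness we can fix $\sigma=\sigma(b)\in(0,1/10]$ such that

$$\frac{(\rho+2\sigma)\sqrt{(\delta+\rho+\sigma)^2+w^2}}{(1-\sigma)\|z\|}\le\rho^2-4\sigma\qquad(0\le\beta\le b).\tag{15}$$

Given $\zeta\in(0,1/4]$ and $K$, call $M$ *admissible* for a possibly empty list $J$ of consecutive steps if one of the following holds.

- (A) $M\ge K$ and $\sum_{j\in J}\min\{h_j,bM\}\le(1-2\zeta)M$.
- (B) We have $b<\beta_*$ and $\zeta\le\sigma$. The list contains a step of length $h\ge K$ such that the lengths before it and the lengths after it each sum to at most $(\rho+\sigma)h$. Moreover $M\ge(\rho^2-4\sigma)h$.

*Proposition 3.3 There is $K=K(\zeta,a,b)$ with the following property. In a schedule with $\beta_j\in[a,b]$, select $k\ge0$ steps, of lengths $\eta_1,\dots,\eta_k\ge K$ in order. Let $J_0,\dots,J_k$ be the gaps that they leave. If $M_l$ is admissible for $J_l$ for every $l$, and $M_k$ satisfies (A), then*

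$$\mathcal E\ge\frac\zeta{6M_k}\prod_{l=1}^k\left(\frac{\eta_l}{M_{l-1}}\right)^2.\tag{16}$$

*Proof.* Put $\tau=\zeta/100$, and take $K$ as large as the estimates below require. For a list $J$ and an admissible $M$ we first construct a *stage*. It consists of a unit vector $\mathbf e\in\mathbb R^2_+$, positive numbers $R,\gamma$ with $R\le M\gamma$, and a convex $\Theta\ge0$ on $\mathbb R^2\times\mathbb R$ with $2$-Lipschitz gradient, such that:

- (S1) $\Theta(x,Y)=0$ if $\|x\|\le\tau R$ and $Y\ge0$.
- (S2) $\partial_Y\Theta\le0$, with equality if $Y\ge2K_0\gamma$.
- (S3) The run of $J$ on $\mathbb R^3_+$ from $(R\mathbf e,0)$ satisfies $\langle\mathbf e,x\rangle\ge\tau R$ and $Y\le2K_0\gamma$. At its last point, $\partial_Y\Theta=-\gamma$.

Replacing $\Theta$ by $s^2\Theta(\cdot/s)$ multiplies $R$, $\gamma$ and the trajectory by $s$. So $R$ can later be prescribed.

*Case (A).* Apply Lemma 2.5 with $X_0=R=(1-\zeta)M$, so that $\xi\ge\zeta M$. Take $\mathbf e=(1,0)$, $\gamma=1-\zeta$ and $\Theta(x,Y)=\Phi(x_1,Y)$.

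*Case (B).* Let $\beta$ be the relaxation of the distinguished step. Put

$$t=\rho+2\sigma,\quad g=z/t,\quad s=\|g\|\in[\tfrac13,1],\quad q=(1,0)-g,\quad\hat x=h(\delta,w).$$

Apply Lemma 2.5 to the steps after the distinguished one, with $X_0=th$. Then $\xi\ge\sigma h$. Define $\gamma=(1-\zeta)s$ and

$$\Theta(x,Y)=s^2\Phi\left(\frac{\langle g,x\rangle}{s^2},\frac Ys\right)+\varphi_{[0,q]}(x-\hat x+q).$$

The second term has gradient $q$ if $\langle q,x-\hat x\rangle\ge0$. It vanishes if $\langle q,\hat x-x\rangle\ge\|q\|^2$. We have

$$\hat x-hz=(\beta\delta h,0),\quad q_1\ge\tfrac14,\quad g_1\ge\tfrac{1-b}2,\quad\|q\|\le2,\quad\langle q,\hat x\rangle=\frac{2\sigma\delta h}t\ge\sigma h.$$

For large $K$, the second term therefore vanishes on the segment $[0,hz]$ and on the ball $\|x\|\le\sigma h/6$. The first term also vanishes on this ball when $Y\ge0$, by Lemma 2.5(a). Since $hz=X_0g$, Lemma 2.5(c) shows for large $K$ that $\nabla\Theta(x,0)=(1,0,0)$ on the ray $\hat x+\mathbb R_+(1,0)$.

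Each map $X\mapsto X-\min\{h_j,\beta_jX\}$ is an increasing bijection of $\mathbb R_+$. Hence some starting point $R\mathbf e$ on this ray reaches $\hat x$ just before the distinguished step. Its first coordinate is at most $(\delta+\rho+\sigma)h$. Thus $R\le5h$, and (15) gives $R\le M\gamma$.

Because $\beta<\beta_*$, the distinguished step has $\lambda=h/\beta>\delta h$. Its projected point is $(0,hw)$, so the next iterate is $hz$. The remaining iterates are $(X_jg,sY_j)$, with $(X_j,Y_j)$ as in Lemma 2.5(d).

Throughout the run, $\langle\mathbf e,x\rangle\ge\mathbf e_2x_2\ge\sigma h/15$, whereas $\tau R\le\sigma h/20$. Together with Lemma 2.5(b) and (d), this proves (S1)–(S3).

*Joining the stages.* Take a stage for each of $J_0,\dots,J_{k-1}$. Set $R_0=1$. Scale the stages successively so that $R_{l+1}$ equals $\eta_{l+1}\gamma_l$ plus the final value of $Y$ in stage $l$. For $K\ge2K_0/\tau$,

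$$R_{l+1}\ge\eta_{l+1}R_l/M_l,\qquad2K_0\gamma_l\le\tau R_{l+1}.\tag{17}$$

Put $\mathbf e_k=(1,0)$ and $\gamma_k=R_k/M_k$. On $(\mathbb R^2)^{k+1}$, let $C$ be the nonnegative orthant, let $x_0=(\mathbf e_0,0,\dots,0)$, and define

$$f(x^0,\dots,x^k)=\sum_{l<k}\Theta_l\big(x^l,\langle\mathbf e_{l+1},x^{l+1}\rangle\big)+\varphi_{[0,\gamma_k]}\big(\langle\mathbf e_k,x^k\rangle-\tau R_k\big).$$

Grouping even and odd terms shows that $\nabla f$ is $4$-Lipschitz. Also $f\ge0=f(0)$, so the denominator in Definition 1.1 is at most $6$.

By induction on the steps, during $J_l$ with $l<k$ the variables $x^l$ and $x^{l+1}=Y\mathbf e_{l+1}$ follow stage $l$, and all later variables are zero. Indeed, by (17) and (S1)–(S3), the preceding term has zero derivative in $x^l$, and all later terms are at their minimum value $0$. The next selected step then puts $x^{l+1}$ at $R_{l+1}\mathbf e_{l+1}$.

During $J_k$, step $j$ decreases $\langle\mathbf e_k,x^k\rangle$ by at most $\gamma_k\min\{h_j,bM_k\}$. By (A), this coordinate stays at least $2\zeta R_k$, so the preceding term again has no effect on it. Therefore

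$$f(x_n)\ge\gamma_k(2\zeta-\tau)R_k-\gamma_k^2/2\ge\zeta R_k^2/M_k.$$

With (17), this proves (16). ∎

### Proof of Theorem 3.1

*Part (i).* Take $\beta=b$. If $b\ge\beta_*$, choose $\theta_1=\theta_2=1/\rho$ and $\theta_0=1/\rho^2$. The first condition in (9) is an equality, the second is exactly $b\ge\beta_*$, and $p=p_*$. If $b<\beta_*$, the choice $\theta_2=b/2$, $\theta_0=b^2/4$ satisfies (9).

By (10), for large $n$ there is a block with at most $n$ steps and mass $T\ge cn^p(\log n)^{1-p}$. Fill the remaining places with short steps, which do not increase $f$, and apply Proposition 3.2. For the finitely many other $n$, short steps give $E_n(a,b)\le1$.

*Part (ii).* Let $U=[\rho-\sigma,\rho+\sigma]^2$, and take $\kappa$ from Lemma 2.6. Define $\omega>0$ by

$$e^{-\omega}=\frac{\rho^2-4\sigma}{\rho^2-2\sigma}.$$

Choose $\zeta\le\sigma$ so small that $\chi=-\log(1-2\zeta)$ satisfies $4\chi\le\omega$, $5c_0\chi\le\kappa$ and $3\chi\le1$. Take $\nu>\nu_*$ from Lemma 2.6 and $K$ from Proposition 3.3. The number $\nu$ depends only on $b$.

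For a list $J$ of lengths, put

$$W(J)=K(|J|+1)+\sum_{j\in J}h_j.$$

If $J=(A,h,B)$, then $W(J)=W(A)+h+W(B)$. Call $J$ *balanced at* this step if $h\ge K$ and $(W(A)/h,W(B)/h)\in U$.

Let $M(J)=e^{-\omega}W(J)$ if $J$ is balanced at some step, and $M(J)=e^\chi W(J)$ otherwise. The first value satisfies (B). The second satisfies (A) for every list.

Let $V(J)$ be the maximum of $\prod\eta_l/\prod M(J_l)$ over all selections in $J$ of steps of length at least $K$, including the empty selection. Put

$$D(J)=\log(W(J)V(J))+\chi.$$

Then $D(J)\ge0$, and $D(J)\ge\omega$ if $J$ is balanced. If $J=(A,h,B)$ with $h\ge K$, then $V(J)\ge hV(A)V(B)$. Equivalently,

$$\log\frac{hW(J)}{W(A)W(B)}\le D(J)-D(A)-D(B)+\chi.\tag{18}$$

Let $h_J$ be the largest length in $J$, or $0$ if $J$ is empty. Call $J$ *tight* if it is balanced at its first largest step. Put $\tilde D(J)=D(J)+2\chi$ if $J$ is tight, and $\tilde D(J)=D(J)$ otherwise. We claim that

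$$W(J)^\nu\le(2K)^\nu(|J|+1)+c_0h_J^\nu\tilde D(J).\tag{19}$$

If $h_J<K$, this follows from $W(J)\le2K(|J|+1)$. Otherwise split $J=(A,h,B)$ at its first largest step, and write $\Lambda=\Lambda_\nu(W(A)/h,W(B)/h)$. Induction on $|J|$ and (18) give

$$\begin{aligned}W(J)^\nu-(2K)^\nu(|J|+1)\le{}&c_0\big[h_A^\nu\tilde D(A)-h^\nu D(A)\big]+c_0\big[h_B^\nu\tilde D(B)-h^\nu D(B)\big]\\&+h^\nu\big(c_0D(J)+c_0\chi-\Lambda\big).\end{aligned}$$

*Case 1: $J$ is not tight.* Each square bracket is at most $2\chi h^\nu$, and $\Lambda\ge5c_0\chi$. So (19) holds.

*Case 2: $J$ is tight.* Since $\Lambda\ge-c_0\chi$, it suffices to show that both brackets are nonpositive. For $A$ this is clear unless $A$ is tight. In that case

$$h_A\le\frac{\rho+\sigma}{\rho^2-2\sigma}\,h\le\frac h2,\qquad\tilde D(A)\le D(A)+\frac\omega2\le\frac32D(A),$$

and $2^{-\nu}<2/3$. The same argument applies to $B$. This proves (19).

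Now let $J$ be any list, and put $t=2K(|J|+1)^{1/\nu}$. Remove all steps of length at least $t$. For each resulting gap $I$, replace $h_I$ by $t$ in (19) and divide by $t^\nu$. This gives

$$c_0\log(tV(I))\ge\psi_\nu(W(I)/t)-3c_0\chi-\frac{|I|+1}{|J|+1}\ge-\frac{|I|+1}{|J|+1}.$$

We have $tV(J)\ge\prod_I tV(I)$ and $\sum_I(|I|+1)=|J|+1$. Hence

$$V(J)\ge\frac{e^{-1/c_0}}{2K}(|J|+1)^{-1/\nu}.\tag{20}$$

To pass to function values we use a reflection, in the spirit of the time-reversal duality of [8]. Let $\hat J$ be the list of the $n$ given lengths followed by its reversal. An optimal selection in $\hat J$ induces two selections in the given schedule. Let $I',I''$ be their last gaps, and let $F',F''$ be their products $\prod_l\eta_l/M(J_{l-1})$.

The function $M$ is invariant under reversal. The middle gap of $\hat J$ has $W$-value at least $\max\{W(I'),W(I'')\}$. Therefore

$$V(\hat J)\le e^\omega\frac{F'F''}{\sqrt{W(I')W(I'')}}\le\frac{6e^{\omega+\chi}}\zeta\,\mathcal E.$$

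Here (16) was applied to both selections, using the value $e^\chi W$ for the last gap. By (20), part (ii) holds with $q(b)=1/\nu<p_*$.

*Part (iii).* Take $\zeta=1/4$ and $K$ from Proposition 3.3. Put

$$F(t)=t+\sum_{j<n}\min\{h_j,t\},\qquad t_1=2K(n+2)^{1/(1-\mu)}.$$

Let $t$ maximize $F(t)/t^\mu$ on $(0,t_1]$. Since $s\le F(s)\le(n+1)s$, the maximum is attained and $t>2K$. Select all $k$ steps of length at least $t$. The left derivative of $F$ at $t$ is $k+1$, so maximality gives

$$(k+1)t\ge\mu F(t)\ge\mu b^{-\mu}F(bt)\ge6\log(e/b)F(bt).\tag{21}$$

Put $s_l=t^{-1}\sum_{j\in J_l}\min\{h_j,bt\}$. Take $M_l=t/2$ if $s_l\le1/4$, and $M_l=2ts_l/b$ otherwise. Both choices satisfy (A), the second because $\sum_{j\in J_l}h_j\le ts_l/b$. In both cases $M_l\ge t/2$ and

$$\log(M_l/t)\le4s_l\log(e/b)-\log2.$$

Summing and using (21), we get $\prod_{l=0}^kM_l\le t^{k+1}$. Now (16) yields $\mathcal E\ge M_k/(24t^2)\ge1/(48t_1)$, which proves (iii).

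The last assertion of the theorem follows from (i), (ii) and Lemma 2.3. ∎

We now restore the anchor.

*Corollary 3.4 Let $\beta\in(0,1)$ and $p=p(\beta)$. There are sequences $\{\alpha_n\}$ and $\{\lambda_n\}$, depending only on $\beta$ and $L$ and satisfying (C1) and (C2), with the following property. For all $x_0,u\in C$, scheme (2) with $\beta_n\equiv\beta$ converges strongly to $P_Su$, and*

$$\min_{j\le n}f(x_j)-f_*=O\big(n^{-p}(\log n)^{p-1}\big).$$

*Proof.* Take $L=1$ and put $\bar x=P_Su$. For $k=k_0,k_0+1,\dots$, with $k_0$ large, run the block of mass $2^k$ with $\alpha_n=0$. Follow it by one step with $\lambda_n=1$ and $\alpha_n=t_k:=(1-\beta)/k$.

Let $v_k$ and $w_k$ be the first and last points of the block. Then $v_{k+1}=(1-t_k)\bar w_k+t_ku\in C$, where $\bar w_k$ is a convex combination of $w_k$ and $P_C(w_k-\nabla f(w_k))$.

Put $s_k=\|v_k-\bar x\|^2$. By Lemma 2.1, $f(v_k)-f_*=O(1+s_k)$. So Proposition 3.2 gives, for some constant $c$,

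$$\|\bar w_k-\bar x\|^2\le s_k+c2^{-k}(1+s_k),\qquad f(\bar w_k)\le f(w_k)\le f_*+c2^{-k}(1+s_k).$$

Hence $s_{k+1}\le\max\{s_k+c2^{-k}(1+s_k),\|u-\bar x\|^2\}$, and $\{s_k\}$ is bounded.

Every weak cluster point of $\{\bar w_k\}$ therefore lies in $S$. Since $v_{k+1}-\bar w_k\to0$, we get $\limsup\langle u-\bar x,v_{k+1}-\bar x\rangle\le0$. Also

$$s_{k+1}\le(1-t_k)s_k+2t_k\langle u-\bar x,v_{k+1}-\bar x\rangle+O(2^{-k}).$$

Lemma 2.2 gives $s_k\to0$. The distance bound of Proposition 3.2 extends this to all iterates.

By (10), $w_k$ is reached within $O(2^{k/p}k^{1-1/p})$ steps. Its objective error is $O(2^{-k})$, which gives the rate. ∎

*Remark 3.5* We have not determined the exact exponent for $b<\beta_*$, or whether the logarithm in Theorem 3.1(i) is necessary. The lower bounds concern the last iterate of (3) with prescribed parameters, in a dimension that may grow with $n$. They make no claim about adaptive steps or nonzero anchor weights.

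## IV. APPLICATION

In this section $\beta\in[2-\sqrt2,1)$, and the parameters are those of Corollary 3.4.

### I. MINIMUM-NORM SOLUTION

*Theorem 4.1 Suppose that $0\in C$ and $x_0\in C$. Then*

$$x_{n+1}=(1-\beta-\alpha_n)x_n+\beta P_C(x_n-\lambda_n\nabla f(x_n))$$

*converges strongly to the solution of (1) with least norm, and $\min_{j\le n}f(x_j)-f_*=O(n^{-p_*}(\log n)^{p_*-1})$.*

*Proof.* Apply Corollary 3.4 with $u=0$. ∎

### II. SPLIT FEASIBILITY PROBLEM

Let $B$ be a nonzero bounded linear operator from $H$ into a second Hilbert space, and let $Q$ be a closed convex subset of that space. The split feasibility problem of Censor and Elfving [4] asks for a point of $\Omega=C\cap B^{-1}(Q)$.

*Theorem 4.2 Suppose that $\Omega\ne\emptyset$. Take $L=\|B\|^2$ and $x_0,u\in C$. Then*

$$x_{n+1}=(1-\beta)x_n+\beta P_C\big(x_n-\lambda_nB^*(I-P_Q)Bx_n\big)+\alpha_n(u-x_n)$$

*converges strongly to $P_\Omega u$, and*

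$$\min_{j\le n}\operatorname{dist}(Bx_j,Q)^2=O\big(n^{-p_*}(\log n)^{p_*-1}\big).$$

*Proof.* The convex function $f(x)=\frac12\operatorname{dist}(Bx,Q)^2$ has the $L$-Lipschitz gradient $B^*(I-P_Q)B$. Here $S=\Omega$ and $f_*=0$, so Corollary 3.4 applies. ∎
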